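# The Optimal Memory–Communication Tradeoff of Quantized Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated split learning (FSL) lets a device help train a model that it cannot store, at the price of sending cut-layer data to a server. We determine how much traffic is unavoidable. Consider $N$ clients, each with $n$ records of $m$ bits and $S$ bits of working memory, and an $L$-smooth, $\mu$-strongly convex objective with gradient variance $\sigma^2$. For a model with $d$ bounded weights and bounded $L/\mu$, the minimax number of transmitted bits needed for accuracy $\epsilon$ is
$$\Theta\Big(m\cdot\min\Big\{Nn,\ \frac{\sigma^2}{\mu\epsilon},\ \frac{L^2d\,4^{-S/d}}{\mu\epsilon}\Big\}\Big),$$
up to an additive synchronization cost that is polylogarithmic in $1/\epsilon$. For large datasets the formula holds at every condition number. The three terms are attained by centralized learning, by split learning, and by a hybrid in which clients keep a quantized copy of the model. The converse covers all interactive randomized protocols, including those that compress activations, use auxiliary models, or reread their data. For a general convex model class, its distortion–rate function replaces $d\,4^{-S/d}$. Low device precision therefore imposes no error floor, and each missing bit per weight costs a factor of four in traffic. We also prove a $1/\epsilon$ lower bound for an explicit model, a bilinear layer with the Huber loss, when clients receive their data online.

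## I. Introduction

Training at the wireless edge is limited both by the memory of the devices and by the link to the server. Federated learning (FL) [2] spends memory: each client holds the model, so one message can summarize any number of samples. Split learning (SL) [3] spends bandwidth: a client holds a few layers, and every sample used for training crosses the link as cut-layer activations. FSL [4] combines the two. Quantization [5] adds a further choice, since a device that cannot hold the model may still hold a coarse version of it.

Roth and Lampe [1] bring these choices together in GQ-FSL. They select the cut layer and separate client and server precisions to minimize energy under accuracy and latency constraints. Their aim is to make the accuracy of the model independent of the limits of the device. Two obstacles remain in their results. First, their convergence bound has a floor governed by the weight quantization error, which is $d\,4^{-q}$ for $d$ weights of $q$ bits. Second, communication takes 685 of the 746 seconds of their fastest ResNet-18 configuration. An analysis of one algorithm cannot tell whether either obstacle is inherent.

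This leads to a question about all algorithms. *If a device has $S$ bits of memory and the server is unrestricted, how many bits must they exchange to reach accuracy $\epsilon$?* We answer it for smooth, strongly convex objectives, the setting analyzed in [1]. The quantity $d\,4^{-q}$ turns out to be fundamental, but it determines the traffic and not the attainable accuracy.

### A. Related Works

Cut-layer traffic has been reduced by compressing activations [6], [7] and by placing auxiliary models on the clients [8], [9]. Like [1], these works give guarantees for particular schemes. We know of no earlier converse for FSL that applies to all protocols with a given client memory.

Communication lower bounds for optimization and estimation [10]–[13] restrict messages, samples or interaction, and leave client memory free. With free memory and enough local data, our problem needs traffic only polylogarithmic in $1/\epsilon$. Memory lower bounds [14]–[16] restrict the whole learner, whereas our server remembers everything. Classical communication–space tradeoffs [17] charge communication to each of many outputs, whereas our hard instances reduce to a single decision.

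Closest to our testing lemmas is the work of Gopalan et al. [18] on estimating the mean of a two-party function to accuracy $\delta$. For interactive protocols, they prove an $\Omega(\nu/\delta)$ bound for functions of discrepancy $2^{-\nu}$, and an $\Omega(1/\delta^2)$ bound for an indexing function with long inputs. We need $\Omega(\nu/\delta^2)$, and we need it when the server's input is short enough to be transmitted many times over.

Several tools are borrowed:

- the partition into dense cells of Göös, Pitassi and Watson [19];
- the division of a run into phases [17], and the degree truncation of Forbes and Kelley [20];
- polynomial small-bias functions [21];
- the principle that short advice reveals little about most entries of a random table [22];
- the SVRG control variate [23]. HALP [24] combines it with a high-precision anchor and low-precision inner steps, and we reverse these roles.

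### B. Contributions and Organization

- We give a protocol that reaches any accuracy at any client precision, under arbitrary data heterogeneity (Theorem 1).
- We prove a converse for all protocols and all compact convex model classes (Theorem 2). For bounded weights, the two bounds match up to absolute constants and the synchronization cost (Corollary 1).
- We prove a communication–space tradeoff for a one-bit testing problem with online clients (Lemma 3). It yields lower bounds for explicit bilinear models (Theorem 3).

Section II defines the framework and Section III presents the protocol. Section IV establishes the converse and discusses its consequences. Section V treats explicit models, and Section VI concludes.

## II. Memory-Limited FSL Framework

### A. System Model

Client $k\in\{1,\dots,N\}$ has records $\xi_{k1},\dots,\xi_{kn}\in\{0,1\}^m$ in read-only storage. A record is the input to the trainable part of the network, together with its label. If the client-side layers are frozen, it is the quantized cut-layer payload. If all layers are trained, it is the sample itself. The objective is
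$$F(w)=F_0(w)+\frac1{Nn}\sum_{k=1}^N\sum_{j=1}^n f(w;\xi_{kj}),\qquad w\in\mathbb R^d. \tag{1}$$
The loss $f$ is public. The optional term $F_0$ is known only to the server, and may represent its own data or regularization toward a pretrained model. Remark 2 treats $F_0=0$.

*Assumption 1:* The following hold.

- $F$ is $\mu$-strongly convex. Its minimizer $w^*$ lies in a known compact convex set $\mathcal W\subseteq\{\|w\|\le R\}$.
- For every $\xi$, the function $F_0+f(\cdot;\xi)$ has an $L$-Lipschitz gradient.
- For every $w$, the variance of $\nabla f(w;\xi)$ over the records of any one client is at most $\sigma^2$.
- $\|\nabla f(w;\xi)\|\le G$ for all $w\in\mathcal W$ and all $\xi$.

We take $\kappa=L/\mu\ge4$, $G\ge\max\{LR,\sigma\}$ and $\epsilon\le G^2/\mu$. No similarity between clients is assumed.

### B. Memory and Transmission Model

The *configuration* of a client consists of an $S$-bit memory, a buffer holding one record, and a step counter. The configuration determines which of two steps comes next.

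- *Read:* the client rewrites its memory and loads a record of its choice into the buffer.
- *Exchange:* the client sends one bit, receives one bit, and rewrites its memory.

The new memory is an arbitrary function of the configuration and of the received bit, if there is one. Computation and scratch space within a step are thus free. A client takes fewer than $2^m$ steps. After its last step it keeps its configuration and sends only zeros.

The server has unlimited memory and computing power. It chooses which client's pending exchange to serve next, observes the bits but not their timing, and finally outputs $\hat w$. A protocol may depend arbitrarily on $f$, and a randomized protocol is a distribution over deterministic ones. Its *traffic* is the maximum total number of exchanges.

Let $C^*$ be the least $C$ with the following property. For every $f$, some protocol of traffic $C$ achieves $\mathbb E F(\hat w)-F(w^*)\le\epsilon$ for all datasets and all $F_0$ that satisfy Assumption 1.

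*Assumption 2:* For a sufficiently small absolute constant $c_0>0$, we have $m\ge1/c_0$, and each of $N,n,d,S,\kappa$ and $G^2/(\mu\epsilon)$ is at most $2^{c_0m}$.

This only excludes parameters that are exponential in the payload size. Throughout, $c$ and $c_1$ denote a small and a large positive absolute constant, and
$$\Lambda=\log_2\frac{2dmSG^2}{\mu\epsilon},\qquad H=N\Lambda\,(S+d\Lambda+m\kappa^2).$$
We call $H$ the *synchronization cost*.

### C. Quantization Error

The distortion–rate function of the model class is
$$Z(S)=\min_{\mathcal A\subseteq\mathcal W,\ |\mathcal A|\le2^S}\ \max_{w\in\mathcal W}\ \min_{a\in\mathcal A}\|w-a\|^2 .$$

*Lemma 1:* For $\mathcal W=[-1,1]^d$, we have $\frac2{\pi e}\,d\,4^{-S/d}\le Z(S)\le4d\,4^{-S/d}$.

*Proof:* A midpoint grid with $\lfloor S/d\rfloor$ bits per coordinate gives the upper bound. A ball of squared radius $Z$ has volume at most $(2\pi eZ/d)^{d/2}$, and $2^S$ such balls must cover volume $2^d$. This gives the lower bound. ∎

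## III. Anchored Split Learning Procedure

Fix a codebook $\mathcal A$ that attains $Z(S-c_1\Lambda)$. Training proceeds in epochs. Each epoch starts from an *anchor* $a\in\mathcal A$, and the first anchor is arbitrary.

*1) Federated Step:* The server sends the index of $a$ to every client. Each client estimates its mean gradient at $a$, one coordinate at a time, and uploads each coordinate when it is finished. The server averages these estimates and adds $\nabla F_0(a)$ to obtain $\hat g$.

*2) Split Steps:* Write $h=F_0+f$, $w_0=a$ and $u_t=t+16\kappa^2$. For $t=0,\dots,T-1$, a uniformly random client uploads a uniformly random record $\xi_t$, and the server computes
$$w_{t+1}=w_t-\frac4{\mu u_t}\big(\hat g+\nabla h(w_t;\xi_t)-\nabla h(a;\xi_t)\big). \tag{2}$$

*3) Requantization:* The server forms the average $\bar w$ of $w_0,\dots,w_{T-1}$ with weights $u_t-1$. The next anchor is the codeword nearest to the projection of $\bar w$ onto $\mathcal W$. The last epoch outputs $\bar w$ itself.

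Records are transmitted only to correct the error of the anchor, so a finer anchor requires fewer of them.

**Theorem 1:** *Let Assumptions 1 and 2 hold, and let $S\ge c_1\Lambda$. Then*
$$C^*\le c_1\min\Big\{mNn,\ \ \frac{m\sigma^2}{\mu\epsilon}+mN\kappa\Lambda,\ \ \frac{mL^2Z(S-c_1\Lambda)}{\mu\epsilon}+H\Big\}.$$

*Proof:* See Appendix A. ∎

The first two bounds are standard. They come from uploading all data and from split stochastic gradient descent (SGD). The third comes from the procedure above.

## IV. Fundamental Limits of Memory-Limited FSL

### A. A Keyed Testing Problem

Let $\mathcal X$ be a finite set with the uniform distribution. We call functions $\chi_\theta:\mathcal X\to[-1,1]$, indexed by *keys* $\theta\in\Theta$, a *$\nu$-family* if
$$\mathbb E\chi_\theta=0,\qquad|\mathbb E\chi_\theta\chi_{\theta'}|\le2^{-\nu}\quad(\theta\ne\theta').$$
Fix $0<\delta\le1/2$. In the *keyed test*, the server receives a uniformly random key $\theta$, and an independent uniform sign $b$ is hidden. All records are drawn independently from
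$$P_{\theta,b}(\xi)=\frac{1+b\delta\chi_\theta(\xi)}{|\mathcal X|}.$$
The server must guess $b$. We always assume that $\nu$ exceeds a sufficiently large absolute constant.

*Lemma 2 (Long Keys):* Suppose that $N$ clients with unlimited memory hold $n$ records each, where $N,n\le2^{\nu/20}$. If a protocol of traffic $C$ solves the keyed test with error at most $1/4$, and $\log_2|\Theta|\ge C+3\nu n$, then
$$C+N\nu>\frac{\nu}{40\delta^2}.$$

*Proof:* See Appendix B. ∎

### B. Converse

Lemma 2 needs a key longer than the whole conversation, whereas a model can be transmitted many times during training. To bridge this gap, we attach an independent long key to each point of a packing of $\mathcal W$. The packing has more points than there are bits in the clients' programs. Those programs are therefore almost independent of the key at the optimum.

**Theorem 2:** *Let Assumptions 1 and 2 hold, and suppose that $\kappa=4$ or $Nn\ge\kappa^2(S+4m)$. Then*
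$$C^*\ge c\,m\min\Big\{Nn,\ \frac{\sigma^2}{\mu\epsilon},\ \frac{L^2Z(S+4m)}{\mu\epsilon}\Big\}-m(N+\kappa^2).$$

*Proof:* See Appendix C. ∎

The problem class grows with $L$. Hence the bound with $4\mu$ in place of $L$ holds for every $\kappa$ and every dataset size.

**Corollary 1:** *Let Assumptions 1 and 2 hold with $\mathcal W=[-1,1]^d$, $m\le d$ and $S=qd\ge c_1\Lambda$. If $\kappa=O(1)$ or $Nn\ge\kappa^2(S+4m)$, then*
$$C^*+H=\Theta\Big(m\min\Big\{Nn,\ \frac{\sigma^2}{\mu\epsilon},\ \frac{L^2d\,4^{-q}}{\mu\epsilon}\Big\}+H\Big). \tag{3}$$

*Proof:* Assumption 2 gives $\Lambda=O(m)=O(d)$. By Lemma 1, both $Z(S-c_1\Lambda)$ and $Z(S+4m)$ are $\Theta(d\,4^{-q})$. The additive terms in Theorems 1 and 2 are $O(H)$. ∎

*Remark 1 (Design Consequences):* Equation (3) has the following worst-case consequences.

- If $q=O(1)$ and $\sigma^2=O(L^2d)$, the better of split SGD and a full upload is already optimal. No activation compressor or auxiliary network improves the leading term by more than a constant factor.
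- Once the third term is the smallest, each further bit per weight divides the traffic by four. A fixed-point copy of the model is an optimal use of the memory.
- If the first two terms are much larger than $H$, reaching traffic $O(H)$ takes $q=\frac12\log_2\frac{mL^2d}{\mu\epsilon H}\pm O(1)$ bits per weight.
- Data heterogeneity does not appear in the formula.

If an exchange costs at least $E$ joules and the links together carry at most $r_{\max}$ exchanges per second, every protocol needs energy $EC^*$ and time $C^*/r_{\max}$ in the worst case.

*Remark 2 (No Server Term):* Corollary 1 remains true when $F_0=0$ is imposed, provided that $N$ is even, $d$ divides $n$, $q\le m/4$ and $\sigma\ge4\mu d$. Heterogeneous clients then take over the role of $F_0$. The proof is in Appendix C-D.

## V. Lower Bounds for Explicit Models

The loss behind Theorem 2 contains a very large table. We now show that the $1/\epsilon$ cost also arises for losses given by a short formula. Here the clients are *online*: each read returns a fresh independent sample, and the objective is the population risk. The last two protocols of Theorem 1 apply unchanged, because they use only independent samples.

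*Lemma 3 (Short Keys):* Suppose that each of $N$ online clients takes at most $n$ steps and has at most $2^s$ configurations, for an integer $s\ge\nu$. Let $N,n,C\le2^{\nu/20}$ and $|\Theta|\ge2^{60s}$. If a protocol of traffic $C$ solves the keyed test with error at most $1/4$, then
$$C+Ns>\frac{\nu}{200\delta^2}.$$

*Proof:* See Appendix D. ∎

Here $C$ may far exceed the key length, so the bound covers protocols that repeatedly stream the model through the clients.

Let $Q\ge11$ be prime, let $r$ be sufficiently large, and put $d=r^2$. A record consists of activations $u,v\in\{0,\dots,Q-1\}^r$ and a label $y\in\{0,\dots,dQ^3-1\}$, so $m=\lceil\log_2(dQ^{2r+3})\rceil$. The server holds $W_0\in[-Q,Q]^{r\times r}$ and fine-tunes a bilinear layer by minimizing
$$F(W)=\|W-W_0\|_F^2+\frac1{dQ^4}\,\mathbb E\,\ell(u^{\mathsf T}Wv-y). \tag{4}$$
If $\ell'$ is 1-Lipschitz, then $F$ is 1-strongly convex and 3-smooth.

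**Theorem 3:** *Let $S\le\frac d{150}\log_2Q$. Let $N$, $1/\epsilon$ and the number of steps per client be at most $2^{c_0m}$. Suppose that an online protocol of traffic $C$ reaches expected accuracy $\epsilon$ in (4) for every $W_0$ and every data distribution common to the clients.*

*(a) For $\ell(x)=-(Q/2\pi)^2\cos(2\pi x/Q)$, the gradient variance is at most $\sigma^2=(2\pi rQ)^{-2}$, and*
$$C\ge c\,\frac{m\sigma^2}{\epsilon}-N(S+2m).$$

*(b) For the Huber loss, $\ell'(x)=\max\{-1,\min\{x,1\}\}$,*
$$C\ge c\,\frac{m}{d^3Q^8\,\epsilon}-N(S+2m).$$

*Proof:* See Appendix E. ∎

Part (a) matches the leading term of split SGD. In both parts, clients with $O(d\log(dQ/\epsilon))$ bits of memory would need only $O(Nd\log^2(dQ/\epsilon))$ exchanges, by the procedure of Section III.

## VI. Conclusion

Centralized learning, split learning and quantized federated learning lie on one optimal tradeoff curve, which is set by the distortion–rate function of the model class at the client's memory. Device precision can be fully separated from model accuracy, as sought in [1], and (3) gives the cost of doing so.

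The results are worst-case statements about strongly convex objectives with a full-precision server. They do not account for arithmetic energy or privacy. Three questions remain open: the exact synchronization cost, the dependence on $\kappa$ for small datasets, and a lower bound for an explicit loss when clients may reread their data.

## Appendix A: Proof of Theorem 1

### A. The Two Standard Protocols

Uploading all records costs $O(mNn)$. In split SGD, every client uploads one record per iteration. The averaged gradient $g_t$ is unbiased and satisfies
$$\mathbb E\|g_t\|^2\le2L\big(F(w_t)-F(w^*)\big)+\sigma^2/N .$$
Under this condition, $T$ iterations of SGD from the origin, with suitable step sizes and averaging, have expected error $O\big(LR^2e^{-T/(4\kappa)}+\sigma^2/(N\mu T)\big)$ [25]. Thus $T=O(\kappa\Lambda+\sigma^2/(N\mu\epsilon))$ suffices.

### B. Result for One Epoch

*Lemma 4:* Fix $a$ and $\hat g=\nabla F(a)+e$. If $T\ge144\kappa^2$, then
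$$\mathbb EF(\bar w)-F(w^*)\le\frac{144L^2}{\mu T}\|a-w^*\|^2+\frac{3\|e\|^2}\mu .$$

*Proof:* Let $w'$ minimize $\Phi=F+\langle e,\cdot\rangle$, and put $\varrho=\|a-w'\|$. Then $\|w'-w^*\|\le\|e\|/\mu$ and $\|\hat g\|=\|\nabla\Phi(a)\|\le L\varrho$. The direction in (2) has conditional mean $\nabla\Phi(w_t)$ and norm at most $2L\varrho+L\|w_t-w'\|$.

Write $\Delta_t=\mathbb E\|w_t-w'\|^2$, $\phi_t=\mathbb E\Phi(w_t)-\Phi(w')$ and $\eta_t=4/(\mu u_t)$. Strong convexity and $2L^2\eta_t\le\mu/2$ give
$$\begin{aligned}\Delta_{t+1}&\le(1-\mu\eta_t+2L^2\eta_t^2)\Delta_t-2\eta_t\phi_t+8\eta_t^2L^2\varrho^2\\&\le\Big(1-\frac2{u_t}\Big)\Delta_t-\frac{8\phi_t}{\mu u_t}+\frac{128\kappa^2\varrho^2}{u_t^2}.\end{aligned}$$
Multiplying by $u_t(u_t-1)$ and telescoping, as in [26], yields
$$\frac8\mu\sum_{t<T}(u_t-1)\phi_t\le256\kappa^4\varrho^2+128\kappa^2\varrho^2T\le144\kappa^2\varrho^2T .$$
The weights sum to at least $T^2/2$, so $\mathbb E\Phi(\bar w)-\Phi(w')\le36L^2\varrho^2/(\mu T)$. Moreover,
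$$F(\bar w)-F(w^*)\le\Phi(\bar w)-\Phi(w')+\frac{\|e\|^2}\mu+\frac\mu4\|\bar w-w^*\|^2,$$
and the last term is at most half of the left side. The claim follows from $\varrho^2\le2\|a-w^*\|^2+2\|e\|^2/\mu^2$. ∎

### C. Proof Completion

For each coordinate, a client samples $\lceil24G^2/(\mu\epsilon)\rceil$ records. It rounds each partial derivative to a multiple of $\sqrt{\mu\epsilon/(24d)}$ and adds it to an integer counter. Sampling and rounding each contribute mean squared error at most $\mu\epsilon/24$ to the gradient estimate, so $\mathbb E\|e\|^2\le\mu\epsilon/6$. This counter and all loop counters occupy $O(\Lambda)$ bits, and so they fit beside the anchor.

Write $Z=Z(S-c_1\Lambda)$, and let $x_j=\mathbb E\|a_j-w^*\|^2$ for the $j$th anchor. Run $J=\lceil\Lambda\rceil+1$ epochs with $T=\lceil1152\kappa^2\rceil$. Since $\|a_{j+1}-w^*\|\le\sqrt Z+\|\bar w-w^*\|$, Lemma 4 and strong convexity give
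$$x_{j+1}\le x_j/2+2Z+2\epsilon/\mu .$$
As $x_0\le4R^2$, we obtain $x_J\le4Z+5\epsilon/\mu$. By Lemma 4, a final epoch with $T=\lceil1152L^2Z/(\mu\epsilon)+1440\kappa^2\rceil$ has expected error at most $\epsilon$.

An epoch costs $O(NS+Nd\Lambda+mT)$ exchanges, and summing over the epochs gives the third bound. By Assumption 2, all three protocols respect the step limit. ∎

## Appendix B: Proof of Lemma 2

### A. Additional Notations

Let $U$ be the uniform measure on $\mathcal X^n$, and let $\mathbb E_A$ denote the uniform average over $A\subseteq\mathcal X^n$. Put
$$\tau=2^{1-\nu/4},\qquad\chi_\theta^J=\prod_{j\in J}\chi_\theta(\xi_j),\qquad R_b(A)=\mathbb E_A\prod_{j=1}^n\big(1+b\delta\chi_\theta(\xi_j)\big).$$
Thus $R_b(A)=P_{\theta,b}^n(A)/U(A)$. We write $\mathbb P_0$ and $\mathbb E_0$ for the *null* experiment, in which all records are uniform and independent of $\theta$.

By averaging, it suffices to consider deterministic protocols. Suppose that a variable $\Omega$ determines the server's guess and has likelihood ratios $R_\pm$ with respect to the null. If
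$$\mathbb E_0\sqrt{R_+R_-}\ge0.9, \tag{5}$$
then its two laws are within total variation $\sqrt{1-0.9^2}<1/2$, and the error exceeds $1/4$.

Call $A$ *spread on $J$* if, for $\xi$ uniform on $A$, no value of $\xi_J$ has probability above $2^{\nu|J|/2}|\mathcal X|^{-|J|}$. A *cell* is a set $B$ with an index set $I_B$ such that $\xi_{I_B}$ is constant on $B$, and $B$ is spread on every nonempty $J$ disjoint from $I_B$. For a cell, let $\pi_b(B)=\prod_{j\in I_B}(1+b\delta\chi_\theta(\xi_j))$. Then
$$\pi_+(B)\,\pi_-(B)\ge(1-\delta^2)^{|I_B|}. \tag{6}$$

### B. Two Auxiliary Results

*Lemma 5:* If $A$ is spread on $J\ne\emptyset$, then $|\mathbb E_A\chi_\theta^J|\le\tau^{|J|}$ for all but at most $2^{\nu|J|}$ keys.

*Proof:* Let $j=|J|$, and suppose that $M\ge2^{\nu j}$ keys violate the bound. Let $Y$ be the average of their functions $\pm\chi_\theta^J$, each signed to have positive mean on $A$. Distinct keys give correlation at most $2^{-\nu j}$ under $U$. Hence
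$$\tau^{2j}<(\mathbb E_AY)^2\le2^{\nu j/2}\,\mathbb E_UY^2\le2^{\nu j/2}\big(M^{-1}+2^{-\nu j}\big)\le\tau^{2j},$$
a contradiction. ∎

The next lemma is the partition of [19], with its proof included for completeness.

*Lemma 6:* Let $U(A)=2^{-h}$ and $0<\beta<1$. Then $A$ is a disjoint union of a remainder of measure at most $\beta U(A)$ and cells with $|I_B|\le2(h+\log_2(1/\beta))/\nu$.

*Proof:* Let $A'$ be the part of $A$ not yet assigned, and suppose that $U(A')>\beta U(A)$. Choose a maximal set $I$, possibly empty, for which some value of $\xi_I$ has probability at least $2^{\nu|I|/2}|\mathcal X|^{-|I|}$ in $A'$. By maximality, the points of $A'$ with that value form a cell. The same probability is at most $|\mathcal X|^{-|I|}/U(A')$, which bounds $|I|$. Remove the cell and repeat. ∎

### C. Proof Completion

Let $z$ and $z'$ be the strings that client $k$ receives and sends, both of length $C_k$. Let $A_{z,z'}$ be the set of datasets on which this client sends $z'$ when it is fed $z$. These sets do not depend on $\theta$, and for fixed $z$ they partition $\mathcal X^n$. Divide each of them by Lemma 6 with $\beta=2^{-\nu}$.

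Call $\theta$ *exceptional* for a cell $B$ if the bound of Lemma 5 fails for some nonempty $J$ disjoint from $I_B$. A cell has at most $2^{n+\nu n}$ exceptional keys. Under the null, consider three events for client $k$.

1. $U(A_{z,z'})<2^{-2C_k-\nu}$. Given $\theta$ and the other datasets, $z'$ determines $z$. So this event has probability at most $\sum_{z'}2^{-2|z'|-\nu}\le2^{1-\nu}$.
2. The dataset lies in the remainder. This has probability at most $2^{-\nu}$, because the dataset is uniform on $A_{z,z'}$ given $\theta$ and the transcript.
3. The key is exceptional for the cell containing the dataset. The key and the dataset are independent, so a sum over $z$, $z'$ and cells bounds the probability by $2^{C+1}2^{n+\nu n}/|\Theta|\le2^{-\nu}$.

If none of these occurs, the dataset lies in a cell $B_k$ with $|I_{B_k}|\le4C_k/\nu+4$. Expanding the product over the free coordinates gives
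$$R_b(B_k)\ge\pi_b(B_k)\Big(1-\sum_{j\ge1}(n\tau)^j\Big)\ge(1-2n\tau)\,\pi_b(B_k).$$

Let $\Omega$ consist of $\theta$, the transcript, and the piece $B_k$ (cell or remainder) containing each dataset. A value of $\Omega$ corresponds to the event $\{\theta\}\times\prod_kB_k$, so $R_b=\prod_kR_b(B_k)$. By (6),
$$\mathbb E_0\sqrt{R_+R_-}\ge(1-4N2^{-\nu})(1-2n\tau)^N(1-\delta^2)^{2C/\nu+2N}.$$
The first two factors have product at least $0.99$ for large $\nu$. If $C+N\nu\le\nu/(40\delta^2)$, the third is at least $0.95$. Then (5) holds, a contradiction. ∎

## Appendix C: Proof of Theorem 2

Suppose that every loss admits a protocol of traffic $C$. Put $\rho^2=Z(S+4m)\le R^2$ and $M=2^{S+4m}$. We may assume that $C\le mNn$ and $\rho,\sigma>0$.

### A. Construction of the Loss

*Keys.* Let $\nu=m/5$ and $m'=\lfloor m/2\rfloor-1$. Let $\mathcal X$ consist of the triples $(x,y,\varsigma)$ with $x,y\in\mathbb F_{2^{m'}}$ and $\varsigma=\pm1$. These fit in $m-1$ bits. A key is a polynomial $\theta$ over $\mathbb F_{2^{m'}}$ of degree less than $2^{m'-\lceil\nu\rceil}$, and
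$$\chi_\theta(x,y,\varsigma)=\varsigma\,(-1)^{\operatorname{Tr}(y\,\theta(x))}.$$
The correlation of two keys is the fraction of points at which they agree, so this is a $\nu$-family. By Assumption 2, $\log_2|\Theta|\ge2^{m/4}\ge C+3\nu n$. We set $\chi_\theta=0$ outside $\mathcal X$.

*Centers.* By the definition of $Z$, greedy selection gives points $p_1,\dots,p_M\in\mathcal W$ at mutual distance at least $\rho$. Put
$$z_i=\frac{p_i}2+\frac{p_1+p_2}4,\qquad e=\frac{p_1-p_2}{\|p_1-p_2\|}.$$
The centers $z_i$ are at least $\rho/2$ apart. By convexity, $z_i+te\in\mathcal W$ whenever $|t|\le\rho/4$.

*Loss.* Multiplying $\langle e,w\rangle$ by a smooth radial cutoff gives a function $\psi$ that equals $\langle e,w\rangle$ for $\|w\|\le\rho/8$ and vanishes for $\|w\|\ge\rho/4$. It satisfies $\|\nabla\psi\|\le K$ and $\|\nabla^2\psi\|\le K/\rho$ for an absolute constant $K\ge8$. Let $g=\min\{\sigma,L\rho/4\}/K$. For a table of keys $\mathsf T=(\theta_1,\dots,\theta_M)$, define
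$$f_{\mathsf T}(w;\xi)=\mu\|w\|^2+g\sum_{j=1}^M\chi_{\theta_j}(\xi)\,\psi(w-z_j).$$
At most one summand is active at any point. The second term therefore has gradient norm at most $\min\{\sigma,L\rho/4\}$ and Hessian norm at most $L/4$. Hence the last three parts of Assumption 1 hold for all datasets and all linear $F_0$.

### B. From Optimization to Testing

Set
$$\delta=20\max\big\{\sqrt{\mu\epsilon}/g,\ (Nn)^{-1/2}\big\}.$$
Then $1/\delta^2$ is within a constant factor of the minimum in the theorem. If $\delta>1/(2\kappa)$, the claimed bound is negative for small $c$. So assume $\delta\le1/(2\kappa)$.

Fix $\mathsf T$. Draw $i$ and $b$ uniformly, give the server $F_0(w)=-2\mu\langle z_i,w\rangle$, and draw all records from $P_{\theta_i,b}$. Let $\bar\chi_j$ be the mean of $\chi_{\theta_j}$ over the $Nn$ records. Up to an additive constant,
$$F(w)=\mu\|w-z_i\|^2+g\sum_j\bar\chi_j\,\psi(w-z_j).$$
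With probability at least $0.98$,
$$|\bar\chi_i-b\delta|\le\delta/2\qquad\text{and}\qquad\max_j|\bar\chi_j|\le4/\kappa. \tag{7}$$
Indeed, the first condition fails with probability at most $4/(Nn\delta^2)\le0.01$, by Chebyshev's inequality. The second is automatic if $\kappa=4$. Otherwise we use $|\mathbb E\bar\chi_j|\le\delta$, and Hoeffding's inequality bounds the failure probability by $2M\exp(-9Nn/(2\kappa^2))\le0.01$.

Under (7), $\nabla^2F\succeq\big(2\mu-\frac4\kappa\cdot\frac L4\big)I=\mu I$. Also $g|\bar\chi_i|/(2\mu)\le\rho/16$, so the gradient vanishes at
$$w^*=z_i-\frac{g\bar\chi_i}{2\mu}\,e\in\mathcal W .$$
Thus Assumption 1 holds.

Let the server guess $b=-\operatorname{sign}\langle e,\hat w-z_i\rangle$. Under (7), a wrong guess implies $\|\hat w-w^*\|\ge g\delta/(4\mu)$, and hence
$$F(\hat w)-F(w^*)\ge\frac{g^2\delta^2}{32\mu}\ge12.5\,\epsilon .$$
By Markov's inequality, the total error probability is at most $0.08+0.02=0.1$. For each $\mathsf T$, fix a deterministic protocol with at most this error.

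### C. The Client Programs Do Not Know the Key

Now draw the entries of $\mathsf T$ independently and uniformly. Let $\Pi=\Pi(\mathsf T)$ be the list of the $N$ client programs. A client has at most $2^{S+2m}$ configurations, and its action in each is described by $2S+m+2$ bits. So $\Pi$ has entropy at most
$$N(2S+m+2)\,2^{S+2m}\le2^{S+3m}.$$
Since the keys are independent, the mutual informations satisfy
$$\frac1M\sum_{j=1}^MI(\theta_j;\Pi)\le\frac{I(\mathsf T;\Pi)}M\le2^{-m}.$$
By Pinsker's inequality, $(i,\Pi,\theta_i)$ is within total variation $2^{-m/2}$ of $(i,\Pi,\theta)$, where $\theta$ is an independent uniform key.

This gives a protocol for the keyed test. The parties draw $(i,\Pi)$ with shared randomness, and the clients run $\Pi$. Given $\theta$, the server samples $\mathsf T$ conditionally on $\Pi$ and on $\theta_i=\theta$, and guesses arbitrarily if no such table exists. It then runs the server program for $\mathsf T$ on the input $F_0$ determined by $i$.

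The traffic is at most $C$, and the error is at most $0.1+2^{-m/2}<1/4$. Lemma 2 gives $C>m/(200\delta^2)-Nm/5$, which proves the theorem. ∎

### D. Removing the Server Term

Assume the conditions of Remark 2. Take $e=d^{-1/2}(1,\dots,1)$, and let $z_i\in[-\frac12,\frac12]^d$ be $p_i/2$ rounded to $\lfloor m/2\rfloor$ bits per coordinate. By Lemma 1 and $q\le m/4$, these centers are at least $\rho/4$ apart. Use $\rho/2$ in place of $\rho$ when defining $\psi$ and $g$.

The spare bit of a record marks a second type of record $(l,x)$, where $l\le d$ and $x$ is a point of the rounding grid. Its loss is $\mu\|w\|^2-4\mu d\,x\,w_l$, which respects the variance and gradient bounds because $G\ge\sigma\ge4\mu d$.

Half of the clients hold $n/d$ copies of each record $(l,z_{il})$. They contribute exactly the linear term $-2\mu\langle z_i,w\rangle$ to (1), and a server that knows $i$ can simulate them. The other half hold records from $P_{\theta_i,b}$. The preceding proof applies with $N/2$ and $g/2$ in place of $N$ and $g$, and with $8/\kappa$ in (7). ∎

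## Appendix D: Proof of Lemma 3

We keep the notation of Appendix B, assume without loss of generality that $n\ge2$, and put $D=\lceil24s/\nu\rceil$. Then $24s\le\nu D\le25s$.

### A. Phases and Views

After the server stops, let it continue to serve every client with zeros. Divide each client's run into *phases*, each ending immediately after its $s$th exchange. Give every phase its own independent sequence $\xi\in\mathcal X^n$, which the client reads in order.

Fix one phase of one client. Let $\mathcal F$ consist of $\theta$ and all the other sequences. Given $\mathcal F$, the starting configuration is fixed, and each received bit is a function of the bits sent so far in the phase.

A *moment* is either the end of the phase or the time just after its $j$th read, for some fixed $j$. The *view* $\omega$ at a moment lists the starting configuration, the bits received and sent in the phase, and the current configuration. Let $A_\omega$ be the set of sequences that produce $\omega$ when the client starts in that configuration and is fed those bits. This set does not depend on $\theta$. Given $\mathcal F$, a view is either impossible or occurs exactly when $\xi\in A_\omega$.

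Two facts hold under the null at each moment.

**(V1)** The view has $U(A_\omega)<2^{-h}$ with probability at most $2^{2s-h}$. This is because at most $2^{2s}$ views are possible given $\mathcal F$.

**(V2)** Suppose that each $A_\omega$ is divided into pieces, and each piece is assigned at most $2^{2\nu D}$ exceptional keys. Then $\theta$ is exceptional for the piece containing $\xi$ with probability at most $\tau^D$.

To prove (V2), note that a given key, view and piece $B$ occur together with probability at most $U(B)/|\Theta|$. There are at most $2^{2s}$ pairs of a starting configuration and a received string, and for each pair the sets $A_\omega$ are disjoint. The probability is therefore at most $2^{2s+2\nu D}/|\Theta|\le2^{-8s}\le\tau^D$.

### B. Result for One Phase

Write $\zeta_j=b\delta\chi_\theta(\xi_j)$ and $\zeta^J=\prod_{j\in J}\zeta_j$. Grouping monomials by their first $D$ indices, as in [20], gives
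$$\prod_{j=1}^n(1+\zeta_j)=\sum_{|J|<D}\zeta^J+\sum_{|J|=D}\zeta^J\prod_{l>\max J}(1+\zeta_l). \tag{8}$$
Let $\omega$ be the final view, and let $T_b$ be the average of the second sum over $A_\omega$.

*High-degree terms.* Condition on $\mathcal F$, and fix $J$ with $|J|=D$ and $j=\max J$. Runs that end before the $j$th read contribute zero, because $\zeta_j$ has mean zero. In all other runs, $\omega$ is determined by $\xi_{j+1},\dots,\xi_n$ and the view $\omega'$ after that read. Summing over possible views,
$$\begin{aligned}\sum_\omega\Big|\mathbb E_U\Big[1_{A_\omega}\zeta^J\prod_{l>j}(1+\zeta_l)\Big]\Big|&=\sum_\omega\Big|\sum_{\omega'}\mathbb E_U[1_{A_{\omega'}}\zeta^J]\;\mathbb P_b(\omega\mid\omega',\mathcal F)\Big|\\&\le\sum_{\omega'}U(A_{\omega'})\,\big|\mathbb E_{A_{\omega'}}\chi_\theta^J\big| .\end{aligned}$$
By (V1), $U(A_{\omega'})\ge2^{-\nu D/2}$ except with probability $\tau^D$. A set this large is spread on $J$. Lemma 5 and (V2) then give $|\mathbb E_{A_{\omega'}}\chi_\theta^J|\le\tau^D$, except with further probability $\tau^D$. Averaging over $\mathcal F$ and summing over $J$ yields
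$$\mathbb E_0|T_b|\le3(n\tau)^D. \tag{9}$$

*Low-degree terms.* Divide each $A_\omega$ by Lemma 6 with $\beta=\tau^D$. Call a cell $B$ *good* if $|\mathbb E_B\chi_\theta^J|\le\tau^{|J|}$ for every nonempty $J$ disjoint from $I_B$ with $|J|<D$. By Lemma 5, a cell fails to be good for at most $n^D2^{\nu D}\le2^{2\nu D}$ keys.

Let $\alpha$ be the fraction of $A_\omega$ outside the good cells. By (V2), $\mathbb E_0\alpha\le2\tau^D$. Put $\mathcal E=n^D\alpha+|T_+|+|T_-|$, so that $\mathbb E_0\mathcal E\le8(n\tau)^D$ by (9). By (V1) and Markov's inequality, with null probability at least $1-2n\tau$,
$$U(A_\omega)\ge2^{-3s}\qquad\text{and}\qquad\mathcal E\le2^{-D}n\tau. \tag{10}$$

Assume (10). Every cell then has $|I_B|\le6s/\nu+D/2\le3D/4$. On a good cell, group the terms of the first sum in (8) by $J'=J\setminus I_B$.

- If $|J'|<D/4$, every subset of $I_B$ appears, so the coefficient of $\zeta^{J'}$ is exactly $\pi_b(B)$.
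- Otherwise, the coefficient has magnitude at most $(3/2)^{|I_B|}\le3^{|I_B|}\pi_b(B)\le27^{|J'|}\pi_b(B)$.

The average of the first sum over $B$ is therefore at least
$$\pi_b(B)\Big(1-\sum_{j\ge1}(27n\tau)^j\Big)\ge(1-54n\tau)\,\pi_b(B).$$
Outside the good cells, that sum has magnitude at most $n^D$. With $\lambda_B=U(B)/U(A_\omega)$, we obtain
$$R_b(A_\omega)\ge(1-54n\tau)\sum_{B\text{ good}}\lambda_B\pi_b(B)-\mathcal E\ge(1-56n\tau)\sum_{B\text{ good}}\lambda_B\pi_b(B).$$
The last step uses $\pi_b(B)\ge2^{-D}$ and $\sum_{B\text{ good}}\lambda_B=1-\alpha\ge1-n\tau$. The Cauchy–Schwarz inequality and (6) now give
$$\sqrt{R_+(A_\omega)R_-(A_\omega)}\ge(1-57n\tau)(1-\delta^2)^{3D/8}. \tag{11}$$

### C. Proof Completion

Let $\Omega$ consist of $\theta$ and the final views of all phases that contain an exchange made before the server stopped. There are at most $\min\{C,\,C/s+N\}$ such phases, and each is among the first $C$ phases of its client.

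A value of $\Omega$ occurs exactly when the key is the listed one and each listed phase has its sequence in its set $A_\omega$. The likelihood ratios of the phases therefore multiply. A union bound over (10), followed by (11), gives
$$\mathbb E_0\sqrt{R_+R_-}\ge(1-2NCn\tau)(1-57n\tau)^C(1-\delta^2)^{10(C+Ns)/\nu}.$$
Since $NCn\tau\le2^{1-\nu/10}$, the first two factors have product at least $0.99$. If $C+Ns\le\nu/(200\delta^2)$, the third is at least $0.95$. Then (5) holds, a contradiction. ∎

## Appendix E: Proof of Theorem 3

*Keys.* A matrix in $\mathbb F_Q^{r\times r}$ of rank at most $k$ is a product of an $r\times k$ and a $k\times r$ matrix. Hence at most $Q^{d/2}$ matrices have rank at most $r/4$. Greedy selection gives a set $\Theta$ of at least $Q^{d/2}-1$ nonzero matrices whose pairwise differences have rank above $r/4$. Regard their entries as integers in $\{0,\dots,Q-1\}$, and put
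$$\chi_\theta(u,v,y)=\sin\big(2\pi(u^{\mathsf T}\theta v-y)/Q\big).$$
Averaging over $y$ and then over $u$ gives $\mathbb E\chi_\theta=0$ and $\mathbb E\chi_\theta\chi_{\theta'}=\frac12Q^{-\operatorname{rank}(\theta-\theta')}$. This is a $\nu$-family with $\nu=\frac r4\log_2Q\ge m/12$. For $s=S+2m$ and large $r$, we have $|\Theta|\ge2^{60s}$.

*Reduction.* Write $f(W;\xi)=\ell(u^{\mathsf T}Wv-y)/(dQ^4)$. Suppose that $0<\gamma\le1$ and that, for uniform $\xi$,
$$\big\|\mathbb E[\chi_\theta\nabla f(\theta;\xi)]\big\|_F\ge\gamma\qquad\text{for every key }\theta .$$
We claim that
$$C\ge c\,m\gamma^2/\epsilon-Ns. \tag{12}$$
Put $\delta=5\sqrt\epsilon/\gamma$. If $\delta>1/2$, the right side of (12) is negative. If $C>2^{\nu/20}$, then (12) follows from $1/\epsilon\le2^{c_0m}$. So assume that neither holds.

Given $\theta$, the server sets $W_0=\theta+\frac12\mathbb E\nabla f(\theta;\xi)$, which lies in $[-Q,Q]^{r\times r}$. Let $F_\pm$ be the objective (4) under $P_{\theta,\pm}$. Then $\theta$ minimizes $F_++F_-$, and $\|\nabla F_\pm(\theta)\|_F\ge\delta\gamma$. By 3-smoothness, every $W$ satisfies
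$$\sum_{b=\pm}\big(F_b(W)-\min F_b\big)\ge\sum_{b=\pm}\big(F_b(\theta)-\min F_b\big)\ge\frac{\delta^2\gamma^2}3 .$$
The server guesses the sign for which its output has the smaller gap. A wrong guess implies a true gap of at least $25\epsilon/6$, so the error probability is at most $6/25<1/4$. Lemma 3 now gives (12).

*Part (a).* Here $\|\nabla f\|_F\le\sigma$ everywhere, and $\ell'=\frac Q{2\pi}\chi_\theta$ at $W=\theta$. The mean of $\chi_\theta^2$ over $y$ is $1/2$, and $\|\mathbb E\,uv^{\mathsf T}\|_F=r(Q-1)^2/4$. We may therefore take $\gamma=\sigma(1-1/Q)^2/8\ge\sigma/10$.

*Part (b).* Put $Y=dQ^3$ and $x=u^{\mathsf T}\theta v\in\{0,\dots,Y-1\}$. Define
$$\Sigma(x)=\sum_{j=1}^x\sin\frac{2\pi j}Q=\frac{\cos(\pi/Q)-\cos((2x+1)\pi/Q)}{2\sin(\pi/Q)}\in[0,Q].$$
On integers, $\ell'$ is the sign function. Since $Q$ divides $Y$, the mean of $\chi_\theta\,\ell'(x-y)$ over $y$ is
$$\frac{\Sigma(x)+\Sigma(Y-1-x)}Y=\frac{2\Sigma(x)}Y .$$
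With probability at least $1-1/Q$ we have $\theta v\ne0$ modulo $Q$, and then $x$ is uniform modulo $Q$. Thus $\mathbb E\Sigma(x)\ge\frac12(1-1/Q)\cot(\pi/Q)\ge Q/8$.

For large $r$, Hoeffding's inequality gives $\|u\|_1,\|v\|_1\ge rQ/4$ except with probability $1/40$. The $d$ entries of $\mathbb E[\chi_\theta\nabla f(\theta;\xi)]$ therefore sum to
$$\frac{2\,\mathbb E\big[\Sigma(x)\|u\|_1\|v\|_1\big]}{YdQ^4}\ge\frac2{d^2Q^7}\cdot\frac Q{10}\cdot\frac{dQ^2}{16}=\frac1{80dQ^4}.$$
By the Cauchy–Schwarz inequality, we may take $\gamma=1/(80d^{3/2}Q^4)$ in (12). ∎
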